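# A Short Proof of Probabilistic Geometric Convergence for the Randomized Cutting Plane Scheme

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a short proof of the theorem of Dabbene, Shcherbakov and Polyak on the randomized cutting plane method for minimizing a linear function over a convex body. As in the original, exact uniform sampling is assumed. If at least $1+2.2\ln(1/\epsilon)$ points are drawn per step, then with probability at least $1-\epsilon$ the cost is, at all times, no larger than that of the center-of-gravity method after the same number of steps. This covers the published sample size and removes its growth with the step number. The idea is to measure progress by the logarithm of the volume, which turns the method into a random walk on the line. The original proof aims at a step-by-step comparison with the center of gravity. We show that this comparison fails almost surely at the published sample size, and we recover it with corrected constants.**

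## I. INTRODUCTION

Random sampling offers a substitute for centers of gravity, which are hard to compute; see [1]. We consider the problem

$$\min c^\top x \quad\text{subject to}\quad x\in\mathcal X, \tag{1}$$

where $c\neq0$ and $\mathcal X\subset\mathbb R^n$ is compact and convex with nonempty interior. The Deterministic Center of Gravity (DCG) method of Levin and Newman [8], [13] repeatedly discards the points that cost more than the center of gravity of the current set. The Randomized Cutting Plane (RCP) method cuts instead through the best of $N_k$ uniform samples at step $k$. Theorem 1 of Dabbene, Shcherbakov and Polyak [3] asserts that, if

$$N_k\ \ge\ 2.2\ln\frac1\epsilon+1.1+0.505\ln k,\qquad k=1,2,\dots, \tag{2}$$

then RCP converges at least as fast as DCG with probability at least $1-\epsilon$. The question is also treated in the journal version [4], and the expected rate is revisited in [11]. Our comments on constants concern the text of [3] only.

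In Sections II and III, we describe both methods on a logarithmic volume scale. On this scale a uniform point advances by a standard exponential variable, and the center of gravity advances by at most one. Both facts are known. The first underlies the analysis of pure adaptive search [14], [15], which is RCP with $N_k=1$. The second is the $1/\mathrm e$ form of Grünbaum's inequality [6]. We prove both, quoting only the inequalities of Jensen and Brunn–Minkowski.

Section IV proves the theorem in the following form: with probability at least $1-\epsilon$, RCP never has a higher cost than DCG started from the same body. The proof simplifies the route of [3] in two ways. First, that route divides $\epsilon$ among infinitely many steps, using the zeta function and a numerically tuned exponent. Here one recursion handles all steps, with no series and no parameter. Second, [3] quotes Grünbaum's theorem for the comparison and Radon's theorem for the geometric rate. Here both conclusions are read off from one estimate on the volume. The recursion is Lindley's [9], and taking expectations in it is a standard device of queueing theory [7], [12]. Our contribution is its application to RCP and the resulting bound.

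The proof in [3] aims at a step-by-step property: every RCP point beats the center of gravity of the set from which it was drawn. Section IV also shows that (2) does not imply this property, so that argument cannot establish the theorem as printed. We obtain the property for all sample sizes that the calculation in [3] does justify.

## II. THE CENTER OF GRAVITY ALGORITHM

Let $f^*$ and $\bar f$ be the minimum and maximum of $c^\top x$ on $\mathcal X$. For $t\in(f^*,\bar f]$, define the level set and its *depth* by

$$\mathcal X(t)\doteq\{x\in\mathcal X: c^\top x\le t\},\qquad D(t)\doteq\ln\frac{\operatorname{vol}\mathcal X}{\operatorname{vol}\mathcal X(t)}.$$

Hyperplanes have zero volume, and the part of $\mathcal X$ between two distinct levels has positive volume. Hence $D$ is a continuous, strictly decreasing bijection from $(f^*,\bar f]$ onto $[0,\infty)$. The *gain* of a point $x$ in $\mathcal X(t)$ is $D(c^\top x)-D(t)$, the increase in depth obtained by cutting through $x$.

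Write $\mathsf{cg}$ for the center of gravity. The costs produced by DCG are

$$g_0=\bar f,\qquad g_k=c^\top\mathsf{cg}\big(\mathcal X(g_{k-1})\big),\quad k\ge1.$$

We use the Brunn–Minkowski inequality [5] in the following form: for convex bodies $A,B\subset\mathbb R^n$ and $\lambda\in[0,1]$,

$$\operatorname{vol}\big((1-\lambda)A+\lambda B\big)\ge(\operatorname{vol}A)^{1-\lambda}(\operatorname{vol}B)^{\lambda}.$$

Since $(1-\lambda)\mathcal X(t)+\lambda\mathcal X(u)\subseteq\mathcal X((1-\lambda)t+\lambda u)$, it shows that $D$ is convex.

*Lemma 1 (Gain of a cut):* In every level set $\mathcal X(t)$, the gain of a uniform random point is exponentially distributed with mean $1$, and the gain of the center of gravity is at most $1$.

**Proof.** Let $x$ be uniform in $\mathcal X(t)$. The points with gain at least $s\ge0$ form the level set of depth $D(t)+s$, which occupies the fraction $\mathrm e^{-s}$ of $\mathcal X(t)$. This proves the first claim. The center of gravity is $\mathbb Ex$, and Jensen's inequality gives $D(c^\top\mathbb Ex)\le\mathbb E\,D(c^\top x)=D(t)+1$. □

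This derivation of Grünbaum's bound from Jensen's inequality is a known argument; see [2], [10] for the bound in the setting of log-concave distributions. Summing the gains, we obtain

$$D(g_k)\le k\qquad\text{for all }k. \tag{3}$$

## III. THE RANDOMIZED CUTTING PLANE ALGORITHM

We work under the same assumption as Theorem 1 of [3].

*Assumption 1 (Uniform sampling):* Given the past, the points drawn at each step are independent and exactly uniform in the current set.

Fix positive integers $N_1,N_2,\dots$. Steps are numbered from $1$, as in (2), and no stopping rule is imposed.

**Algorithm 1** RCP

1. Set $f_0=\bar f$ and $k=1$.
2. Draw $N_k$ uniform points in $\mathcal X(f_{k-1})$.
3. Let $f_k$ be the smallest of their costs.
4. Increase $k$ by one and return to line 2.

By Lemma 1, the gains of the points drawn at step $k$ are, given the past, independent standard exponential variables. This conditional law does not depend on the past, and the cheapest point has the largest gain. We thus have the following description.

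*Lemma 2 (RCP as a random walk):* Under Assumption 1, the gains $\xi_{k,j}$, $k\ge1$, $1\le j\le N_k$, of the sampled points are independent exponential variables of mean $1$, and

$$D(f_k)-D(f_{k-1})=\max_{j\le N_k}\xi_{k,j}.$$

## IV. PROBABILISTIC ANALYSIS

Throughout this section Assumption 1 is in force, $0<\epsilon<1$, and $q\doteq1-1/\mathrm e$. Since $\ln(1/q)=0.4586\ldots>1/2.2$, we have $q^{2.2}<1/\mathrm e$.

### A. Comparison at a single step

Following [3], let $\mathsf{Worse}_k$ be the event $f_k\ge c^\top\mathsf{cg}(\mathcal X(f_{k-1}))$.

*Lemma 3 (Step-by-step comparison):* We have $\mathbb P\{\mathsf{Worse}_k\}\le q^{N_k}$. Hence, if $\sum_kq^{N_k}\le\epsilon$, then with probability at least $1-\epsilon$ no event $\mathsf{Worse}_k$ occurs.

**Proof.** On $\mathsf{Worse}_k$, all $N_k$ gains are at most $1$, by Lemma 1. This has probability $q^{N_k}$. The second claim is the union bound, as in [3]. □

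For instance, $N_k\ge2.2\ln\frac{k(k+1)}{\epsilon}$ suffices, because $\sum_k\frac1{k(k+1)}=1$. The proof of the main theorem does not use this lemma.

### B. Comparison over the whole run

A poor step does no harm if earlier steps have built up a sufficient lead. For this reason the sample size need not grow.

*Theorem 1 (Convergence of RCP):* Let Assumption 1 hold, and let $N\ge1$ be an integer such that $N_k\ge N$ for all $k$. Then, with probability at least $1-q^{N-1}$, simultaneously for all $k\ge1$,

$$f_k\le g_k \tag{4}$$

and

$$\frac{f_k-f^*}{\bar f-f^*}\ \le\ \mathrm e^{-k/n}\ \le\ \Big(\frac n{n+1}\Big)^k. \tag{5}$$

This probability is at least $1-\epsilon$ whenever

$$N_k\ge1+2.2\ln\frac1\epsilon\qquad\text{for all }k, \tag{6}$$

and in particular under (2).

**Proof.** Put $Z_k\doteq\max_{j\le N}\xi_{k,j}$. By Lemma 2, $D(f_k)\ge Z_1+\dots+Z_k$, and the $Z_k$ are independent with distribution function $G(s)=(1-\mathrm e^{-s})^N$, $s\ge0$. With $a_+\doteq\max(a,0)$, let

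$$H(s)\doteq\mathbb P\{Z_1<s\}+\mathbb E(s-Z_1)_+=G(s)+\int_0^sG(u)\,\mathrm du.$$

Writing $y=1-\mathrm e^{-s}$, we have $H'(s)=Ny^{N-1}(1-y)+y^N\le1$, since these are two terms of a binomial distribution. On $[0,1]$ we have $G(s)\le q^{N-1}(1-\mathrm e^{-s})$, so $H(1)\le q^{N-1}(q+1/\mathrm e)=q^{N-1}$. Therefore

$$H(1+w)\le q^{N-1}+w\qquad\text{for }w\ge0. \tag{7}$$

Now consider the largest lag of the walk during the first $m$ steps,

$$W_m\doteq\max_{0\le k\le m}\ \sum_{i=1}^k(1-Z_i),$$

so that $0\le W_{m-1}\le W_m\le m$. Separating the first step gives $W_m=(1+W'-Z_1)_+$, where $W'$ is the copy of $W_{m-1}$ formed from $Z_2,\dots,Z_m$. It is independent of $Z_1$. Conditioning on $W'$ and using (7), we get

$$\mathbb P\{W_m>0\}+\mathbb EW_m=\mathbb E\,H(1+W')\le q^{N-1}+\mathbb EW_{m-1}.$$

As $\mathbb EW_{m-1}\le\mathbb EW_m$, it follows that $\mathbb P\{W_m>0\}\le q^{N-1}$. These events increase with $m$. Hence, with probability at least $1-q^{N-1}$, all $W_m$ vanish, and then

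$$D(f_k)\ge k\qquad\text{for all }k. \tag{8}$$

Since $D$ is strictly decreasing, (3) and (8) give (4). Next, let $r$ be the left side of (5). The homothety of ratio $r$ centered at a minimizer of (1) maps $\mathcal X$ into $\mathcal X(f_k)$. Thus $r^n\le\mathrm e^{-D(f_k)}\le\mathrm e^{-k}$, and (5) follows because $\mathrm e^{1/n}\ge1+1/n$. Finally, under (6), the choice $N=\min_kN_k$ gives $q^{N-1}\le\epsilon$. □

The factor $n/(n+1)$ in (5) is the DCG rate that [3] derives from Radon's theorem. The proof of (5) does not use the Brunn–Minkowski inequality. The choice of $H$ is modeled on the classical fact that, in a stable single-server queue with Poisson arrivals, the probability of waiting equals the load.

*Remark 1 (Sharpness):* Take $\mathcal X=\{x\ge0:\sum_ix_i\le1\}$, $c=(1,\dots,1)^\top$ and $N_k\equiv N$. Then $\mathcal X(t)=t\mathcal X$ and $g_1=n/(n+1)$, so

$$\mathbb P\{f_1>g_1\}=\Big(1-\big(\tfrac n{n+1}\big)^n\Big)^N\longrightarrow q^N\qquad(n\to\infty).$$

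A guarantee of (4) at level $1-\epsilon$ in all dimensions therefore requires $q^N\le\epsilon$. The sufficient condition $q^{N-1}\le\epsilon$ is thus optimal up to one sample.

### C. The published constants

The calculation in [3] arrives at the condition

$$N_k\ge\frac{\ln\zeta(\alpha)+\alpha\ln k+\ln(1/\epsilon)}{\ln(1/q)},\qquad\alpha>1. \tag{9}$$

It implies $\sum_kq^{N_k}\le\epsilon$, so Lemma 3 covers it for every $\alpha$. For the value $\alpha=1.1$ chosen there, rounding the constants in (9) upward gives

$$N_k\ge2.2\ln\frac1\epsilon+5.15+2.4\ln k, \tag{10}$$

rather than (2). The constants $1.1$ and $0.505$ appear to come from multiplying $\ln\zeta(\alpha)$ and $\alpha$ by $\ln(1/q)$ instead of dividing. The next result shows that no other argument could give the step-by-step property under (2).

*Proposition 1 (Failure of the step-by-step comparison):* Let $N_k$ be the least integer satisfying (2). Then, for every $\mathcal X$ and every $c\ne0$, almost surely infinitely many events $\mathsf{Worse}_k$ occur.

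**Proof.** Apply Lemma 1 to the body $\mathcal X(f_{k-1})$ and the cost vector $-c$. It shows that the points costing at least as much as the center of gravity, with respect to $c$, occupy at least the fraction $1/\mathrm e$ of this body. Given the past, $\mathsf{Worse}_k$ therefore has probability at least $\mathrm e^{-N_k}\ge ak^{-0.505}$, where $a=\mathrm e^{-2.1}\epsilon^{2.2}$. For each $m$, the probability that none of these events occurs from step $m$ on is at most $\prod_{k\ge m}(1-ak^{-0.505})=0$. □

Table I compares the three sample sizes.

| $\epsilon$ | 0.01 | 0.005 | 0.001 | 0.0005 | 0.00001 |
|---|---|---|---|---|---|
| Bound (6), any $k$ | 12 | 13 | 17 | 18 | 27 |
| Published bound (2), $k=10^4$ | 16 | 18 | 21 | 23 | 32 |
| Step-by-step bound (10), $k=10^4$ | 38 | 39 | 43 | 44 | 53 |

TABLE I. Least admissible number of samples at step $k$.

## V. CONCLUSIONS

Under exact uniform sampling, the depth of RCP is a random walk whose law does not depend on the body, while the depth of DCG grows by at most one per step. One expectation in Lindley's recursion bounds the probability that the walk ever falls behind. This proves the convergence theorem of [3], read as a comparison of the two runs, with its published constants and even without the term in $\ln k$. The step-by-step reading is false with those constants and true under (9). Approximate sampling, such as Hit-and-Run, is not treated here.

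## REFERENCES

[1] D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 51(4):540–556, 2004.

[2] S.G. Bobkov. On concentration of distributions of random weighted sums. *Annals of Probability*, 31(1):195–215, 2003.

[3] F. Dabbene, P. Shcherbakov, and B.T. Polyak. A randomized cutting plane scheme with geometric convergence: Probabilistic analysis and SDP applications. In *Proc. 47th IEEE Conference on Decision and Control*, Cancun, 2008.

[4] F. Dabbene, P. Shcherbakov, and B.T. Polyak. A randomized cutting plane method with probabilistic geometric convergence. *SIAM Journal on Optimization*, 20(6):3185–3207, 2010.

[5] R.J. Gardner. The Brunn–Minkowski inequality. *Bull. Amer. Math. Soc.*, 39(3):355–405, 2002.

[6] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10:1257–1261, 1960.

[7] J.F.C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324, 1962.

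[8] A.Y. Levin. On an algorithm for the minimization of convex functions. *Soviet Math. Doklady*, 6:286–290, 1965.

[9] D.V. Lindley. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.*, 48:277–289, 1952.

[10] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358, 2007.

[11] J. Mareček and A. Akhriev. A cutting-plane method for semidefinite programming with potential applications on noisy quantum devices. arXiv:2110.03400, 2021.

[12] K.T. Marshall. Some inequalities in queuing. *Operations Research*, 16(3):651–665, 1968.

[13] D.J. Newman. Location of the maximum on unimodal surfaces. *Journal of the ACM*, 12(3):395–398, 1965.

[14] N.R. Patel, R.L. Smith, and Z.B. Zabinsky. Pure adaptive search in Monte Carlo optimization. *Mathematical Programming*, 43:317–328, 1989.

[15] Z.B. Zabinsky and R.L. Smith. Pure adaptive search in global optimization. *Mathematical Programming*, 53:323–338, 1992.
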